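\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\R{{\mathbb R}}
\def\cV{{\cal V}}
\def\sign{{\rm sign}}
\def\med{{\rm med}}
\def\bp{\noindent{\it Proof.}\ }
\def\ep{\hfill$\Box$}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Locally Minimax Optimal Algorithm for Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonald and Combes bounded the number of unlabeled tasks needed to estimate the reliabilities of $n$ workers, in the worst case over a class of crowds. We show that neither their upper bound nor their lower bound is tight, and we determine this minimax sample complexity up to universal constants. We then go beyond the worst case. For every identifiable crowd with reliabilities bounded away from $\pm1$, and every accuracy below an explicit threshold, we give the local minimax sample complexity in terms of four statistics of the crowd. Both results are non-asymptotic and lose no logarithmic factor. One streaming algorithm, whose only parameter is the confidence level, attains both. On some crowds it needs $O(n\ln n)$ tasks where Triangular Estimation needs $\Omega(n^2)$.
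\end{abstract}

\section{Introduction}

A crowdsourcing platform receives conflicting answers to questions that it cannot answer itself. To weight these answers well it has to know how reliable each worker is, and its only evidence is how often the workers agree. We ask how many tasks it must observe to know every reliability within $\epsilon$, with probability $1-\delta$.

Bonald and Combes \cite{BC17} studied this question for binary labels over a class $\Theta_{a,b}$ of crowds. Here $a$ controls the quality of the three best workers and $b$ the total reliability. They proved a lower bound, and an upper bound for an algorithm called Triangular Estimation (TE). The two bounds differ by a factor $\ln n$ for fixed $\delta$, and by polynomial factors when $a$ is close to $1$ or $b$ is much smaller than $\epsilon$. Moreover, the worst crowds of the class have only a few useful workers. The bounds do not say what can be gained when many workers are useful.

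This paper has two contributions.

(i) We prove lower bounds on the sample complexity, both over $\Theta_{a,b}$ and in a small neighborhood of a given crowd. The local bound depends on the total reliability and on the sum of squared reliabilities after removing none, one or two of the best workers.

(ii) We introduce Committee Triangulation (CT), which replaces the three workers of a triangle by three weighted groups chosen from the data. CT matches both lower bounds up to constant factors. In particular, it does as well as an estimator that is told the neighborhood in advance.

CT reads each task once and runs in polynomial time. Our results are theoretical, and we have not tried to optimize the constants.

\section{Related Work}

The model is the one-coin case of Dawid and Skene \cite{DS79}. Much of its theory concerns the prediction of labels, by message passing \cite{KOS11}, spectral methods \cite{GKM11,DDKR13} or EM \cite{GZ13}.

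On the estimation of reliabilities, the closest work after \cite{BC17} is that of Zhang et al.~\cite{ZCZJ14}. They reach the rate available with known ground truth, provided that the crowd is strong enough to recover all labels exactly. Ma et al.~\cite{MOSS} treat irregular assignments by rank-one matrix completion, with bounds in terms of a signless Laplacian. Fu et al.~\cite{Fu20} analyze triplet estimators for weak supervision, with bounds that depend on the least accurate source. An earlier streaming method \cite{BC16} requires the total reliability to exceed $2$, a threshold that reappears below. We know of no earlier bounds that match up to constants, either on $\Theta_{a,b}$ or crowd by crowd.

Several of our ingredients are known. The triangular identity is used in \cite{ZCZJ14,BC17}. Forming three groups and comparing each worker with one of them is the first stage of \cite{ZCZJ14}, where the groups are fixed and unweighted. Singular vectors of a cross-covariance block are used for product mixtures in \cite{CR08}, and the median of means is classical \cite{LM19}. Distances between latent tree models are bounded through pairwise correlations in \cite{CDDK}. What we add is the choice of the groups, the last two steps of CT, and the matching local lower bounds.

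Sections \ref{sec:model} and \ref{sec:iden} set up the problem. Section \ref{sec:lower} states the lower bounds, Section \ref{sec:upper} describes CT and its guarantees, and Section \ref{sec:conc} lists what remains open. The main text outlines the proofs and the appendices give them in full.

\section{Model}\label{sec:model}

We use the model of \cite{BC17}. There are $n\ge3$ workers, with reliabilities $\theta\in[-1,1]^n$. On one task, worker $i$ outputs
\[
X_i=G\,U_iV_i\in\{-1,0,1\},
\]
where all factors are independent. The ground truth $G$ is uniform on $\{\pm1\}$. The variable $U_i\in\{0,1\}$ has mean $\alpha\in(0,1]$ and tells whether $i$ answers. The variable $V_i\in\{\pm1\}$ has mean $\theta_i$ and tells whether the answer is correct. We observe $t$ independent copies of $X$, whose law is denoted by $P_\theta$.

For a set ${\cal F}$ of reliability vectors, the \emph{sample complexity} $t^*({\cal F})$ is the least $t$ for which some estimator satisfies
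\[
\sup_{\theta\in{\cal F}}\PP_\theta\big(\|\hat\theta-\theta\|_\infty\ge\epsilon\big)\le\delta .
\]
This estimator may depend on $\alpha,{\cal F},\epsilon$ and $\delta$. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/4]$ and
\[
L=\ln(1/\delta),\qquad \ell=\ln(n/\delta).
\]
Note that $1\le L\le\ell\le\min(n,2\sqrt n)L$. We write $\wedge,\vee$ for minimum and maximum, $\|\cdot\|$ for the Euclidean and operator norms, and $e_k$ for the coordinate vectors. We set $\sign(0)=1$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants. Constants that depend on a parameter $\phi$ are written $c_\phi,C_\phi$.

\section{Identifiability}\label{sec:iden}

Order the reliabilities as $|\theta_{(1)}|\ge\dots\ge|\theta_{(n)}|$ and define
\[
A(\theta)=\sqrt{|\theta_{(2)}\theta_{(3)}|},\qquad B(\theta)=\sum_i\theta_i,\qquad S_g(\theta)=\sum_{i\ge g}\theta_{(i)}^2\quad(g=1,2,3).
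\]
We drop the argument $\theta$ when it is clear. Two informative workers reveal only the product of their reliabilities, and $P_\theta=P_{-\theta}$. Both ambiguities disappear on $\Theta=\{\theta:A>0,\ B>0\}$, where $\theta$ is identifiable \cite[Proposition 2]{BC17}. The classes of \cite{BC17} are
\[
\Theta_{a,b}=\{\theta\in[-1,1]^n: A(\theta)\ge a,\ B(\theta)\ge b\}.
\]
They are defined there for $a,b\in(0,1)$. We allow $a\in(0,1]$ and any $b>0$.

To measure the difficulty of a single crowd $\theta\in\Theta$, we use the vectors that are close to $\pm\theta$ and about as well identified:
\[
\cV_\theta=\Big\{\theta'\in[-1,1]^n:\ \min_\pm\|\theta'\pm\theta\|\le64\epsilon,\quad |\theta'_i|\ge\tfrac23|\theta_i|\ \ \forall i,\quad B(\theta')\ge\tfrac23B(\theta)\Big\}.
\]

\section{Lower bounds on the minimax error}\label{sec:lower}

With $\kappa=a^2+(b-2)_+^2/n$, the two rates of this paper are
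\begin{align}
T_\theta&=\frac{1+\alpha S_1}{\alpha^2}\left(\frac{\ell}{S_1\epsilon^2}+\frac{S_1L}{S_2S_3(\epsilon\wedge B)^2}+\frac{nL}{S_1B^2}\right),\label{eq:Ttheta}\\
T_{a,b}&=\frac{\ell}{\alpha\epsilon^2}+\frac{\ell}{\alpha^2\kappa(\kappa\wedge\epsilon^2)}+\frac{L}{\alpha^2\kappa^2(\epsilon\wedge b)^2}+\frac{nL}{\alpha^2(a\vee\epsilon)^2b^2}.\label{eq:Tab}
\end{align}

\begin{theo}[Lower bounds]\label{th:lower}
(i) Let $\phi\in(0,1)$ and $\theta\in\Theta$ with $\|\theta\|_\infty\le\phi$. If $64\epsilon\le\|\theta\|_\infty\wedge(1-\phi)$, then
\[
t^*(\cV_\theta)\ge c_\phi T_\theta .
\]
(ii) Let $n\ge6$, $a\in(0,1]$ and $\epsilon\le1/256$. Assume either that $b\le1$, or that $3\le b\le(n-4)/2$ and $\epsilon^2\le\kappa$. Then
\[
t^*(\Theta_{a,b})\ge c\,T_{a,b}.
\]
\end{theo}

\paragraph{Outline of proof.}
Each term of \eqref{eq:Ttheta} comes from one perturbation. The first moves a single unknown worker. The second multiplies the largest reliability by a factor and divides all others by the same factor, which preserves every correlation involving the best worker. The third shifts all workers until $B$ changes sign. Part (ii) needs one more construction, which hides the third informative worker among uninformative ones. We use two lemmas, where $D$ is the Kullback--Leibler divergence.

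\begin{lemma}\label{lem:kl}
Let $\phi\in(0,1)$, $\theta,\theta'\in[-1,1]^n$ and $s=\|\theta\|^2+\|\theta'\|^2$.

(a) If $\|\theta\|_\infty\le\phi$, then $D(P_{\theta'}\|P_\theta)\le C_\phi\,\alpha^2e^{C_\phi\alpha s}\sum_{i<j}(\theta'_i\theta'_j-\theta_i\theta_j)^2$.

(b) If $\theta'_i=\theta_i$ whenever $|\theta_i|>\phi$, then $D(P_{\theta'}\|P_\theta)\le C_\phi\,\alpha(1\wedge\alpha s)\|\theta'-\theta\|^2$.
\end{lemma}

\begin{lemma}\label{lem:test}
If $\theta^0,\dots,\theta^J\in{\cal F}$, $J\ge1$, are at pairwise sup-distance at least $2\epsilon$, then
\[
t^*({\cal F})\,\max_kD(P_{\theta^k}\|P_{\theta^0})\ge\tfrac14\ln(J/\delta).
\]
\end{lemma}

\paragraph{Relation with prior work.}
For $\epsilon<\min(a,(1-a)/2,1/4)$, the lower bound of \cite[Theorem 1]{BC17} is of order
\[
\frac{(1-a)L}{\alpha^2a^4\epsilon^2}+\frac{(1-a)^4(n-4)L}{\alpha^2a^2b^2}.
\]
Theorem \ref{th:lower}(ii) removes the factors $1-a$, covers $\epsilon>a$, and shows where $\ln n$ is needed. It also contains the new term $L/(\alpha^2a^4b^2)$. This exceeds the bound above by a factor of order at least $\min(\epsilon^2/b^2,1/(na^2))$, which can be arbitrarily large. Part (i) has no counterpart in \cite{BC17}.

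\section{Committee triangulation}\label{sec:upper}

A \emph{committee} is a unit vector $u\in\R^n$, and a \emph{panel} is a triple of committees with disjoint supports. Given $G$, the three votes $\ip{u_g}{X}$ of a panel are independent, so they can be triangulated like three workers.

\paragraph{Covariances of a panel.}
Tasks are dealt in turn to five batches, each of size at least $\tau=\lfloor t/5\rfloor$. Let $\hat\alpha$ be the fraction of nonzero outputs in the first batch, and put
\[
Z=\frac{X}{\sqrt{2\hat\alpha}},\qquad \gamma=\frac{\alpha}{\sqrt{2\hat\alpha}},\qquad \mu=\gamma\theta .
\]
The \emph{strengths} of a panel are $\lambda_g=\ip{u_g}{\mu}$. On later batches, $\ip{u_g}Z\ip{u_h}Z$ has mean $\lambda_g\lambda_h$ for $g\ne h$. The \emph{quality} of the panel is
\[
q(\lambda)=\min_{g\ne h}\,(1\wedge|\lambda_g|)(1\wedge|\lambda_h|).
\]
For a function $F$ of a task, $\med_K[F]$ is obtained by dealing the tasks of the current batch in turn to $K$ blocks and taking the median of the block averages of $F$. To \emph{triangulate} a panel with $K$ blocks is to compute
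\[
\hat R_{gh}=\med_K\big[\ip{u_g}Z\ip{u_h}Z\big],\qquad
\hat\lambda_1=\Big|\frac{\hat R_{12}\hat R_{13}}{\hat R_{23}}\Big|^{1/2},\qquad
\hat\lambda_g=\frac{\hat R_{1g}}{\hat\lambda_1}\quad(g=2,3),
\]
with $\hat\lambda=0$ if some $\hat R_{gh}$ vanishes.

\paragraph{CT algorithm.}
Let $K$ and $K'$ be the least odd integers above $8\ln(64/\delta)$ and $8\ln(64n^3/\delta)$. Put $\eta=5\sqrt{K/\tau}$ and $\eta'=5\sqrt{K'/\tau}$. Step $i$ uses batch $i$.

\begin{enumerate}
\item \emph{Candidates.} Let $M$ be the batch average of $XX^\top$. List all panels $(e_i,e_j,e_k)$ with $i<j<k$. For each partition of $\{1,\dots,n\}$ into three nonempty intervals $I_1,I_2,I_3$, add two panels supported on these intervals. In one, $u_g$ is constant and positive on $I_g$. In the other, $u_g$ is a top left singular vector of the submatrix $M_{I_g,I_g^c}$.

\item \emph{Selection.} Triangulate every candidate with $K'$ blocks, and keep one that maximizes $q(\hat\lambda)$.

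\item \emph{First estimate.} Triangulate this panel again with $K$ blocks. Relabel it so that $|\hat\lambda_1|\ge|\hat\lambda_2|\ge|\hat\lambda_3|$, and put $p=1\wedge|\hat\lambda_2|$. For each worker $k$, pick $g\in\{1,2\}$ such that $k$ is outside the support of $u_g$, and set
\[
F_k=Z_k\ip{u_g}Z/\hat\lambda_g,\qquad \tilde\mu_k=\med_{K'}[F_k].
\]
The \emph{leader} $j$ is a maximizer of $|\tilde\mu_k|$.

\item \emph{Leader.} Let $m=\med_K[F_j]$. If $|m|\le p$, set $\hat\mu=\tilde\mu$. Otherwise set $\hat\mu_j=m$ and $\hat\mu_k=\med_{K'}[Z_kZ_j]/m$ for $k\ne j$. Put $\xi=2\eta'/(p\vee|m|)$.

\item \emph{Sign.} Let $w_k=\hat\mu_k{\bf 1}\{|\hat\mu_k|\ge4\xi\}$. Return $\hat\theta=\hat\sigma\sqrt{2/\hat\alpha}\,\hat\mu$, where
\[
\hat\sigma=\sign\Big(\sum_kw_k^3+\med_K\Big[\sum_k\sum_{l\ne k}w_kZ_kZ_l\Big]\Big).
\]
\end{enumerate}
If a block is empty or one of these steps is undefined, CT returns $0$.

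\paragraph{Complexity.}
Every statistic is a function of the block sums of $XX^\top$. Hence CT is a streaming algorithm with $O(n^2\ell)$ counters and $O(n^2)$ operations per task, and it need not know $t$ in advance. Producing $\hat\theta$ takes $O(n^2)$ singular value decompositions and $O(n^4\ell)$ further operations, which is more than for TE. Unlike TE, CT takes $\delta$ as input. It does not use $\alpha,a,b$ or $\epsilon$.

\paragraph{Local and global minimax optimality.}

\begin{theo}[Upper bounds]\label{th:upper}
There is a universal constant $C$ such that CT satisfies $\PP_\theta(\|\hat\theta-\theta\|_\infty\ge\epsilon)\le\delta$ in each of the following cases:

(i) $\theta\in\Theta$, $\epsilon\le\|\theta\|/\sqrt n$ and $t\ge C\,T_\theta$;

(ii) $\theta\in\Theta_{a,b}$ and $t\ge C\,T_{a,b}$.
\end{theo}

The condition in (i) asks for an error below the root mean square reliability of the crowd.

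\begin{coro}
Under the assumptions of Theorem \ref{th:lower}(ii), $t^*(\Theta_{a,b})\asymp T_{a,b}$. Under those of Theorem \ref{th:lower}(i), if $\epsilon\le\|\theta\|/\sqrt n$, then $c_\phi T_\theta\le t^*(\cV_\theta)\le CT_\theta$. CT attains both rates.
\end{coro}
\bp Only the upper bound on $\cV_\theta$ needs an argument. Every $\theta'\in\cV_\theta$ has $S_g(\theta')\ge\frac49S_g(\theta)$, $S_1(\theta')\le4S_1(\theta)$ and $B(\theta')\ge\frac23B(\theta)$. Apply Theorem \ref{th:upper}(i) to $\theta'$ with accuracy $2\epsilon/3$. \ep

\paragraph{Outline of proof.}
Let $q^*$ be the largest true quality of a candidate. The first lemma says that the list contains a good panel.

\begin{lemma}\label{lem:cand}
The following hold on the event $|\hat\alpha/\alpha-1|\le1/2$.

(a) If $\theta\in\Theta_{a,b}$, then $q^*\gtrsim1\wedge\alpha\kappa$.

(b) If $\theta\in\Theta$ and $t\ge CT_0$, where
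\[
T_0=\frac{(1+\alpha S_1)n}{\alpha^2}\Big(\frac{\ell}{S_1^2}+\frac{L}{S_2S_3}\Big),
\]
then $q^*\gtrsim(1\wedge\sqrt{\alpha S_2})(1\wedge\sqrt{\alpha S_3})$ outside an event of probability $\delta/2$.
\end{lemma}

The second lemma splits the error into a relative part and an absolute part. The relative part comes from only four estimates, so it carries no factor $\ln n$. The absolute part $\xi$ is known to the algorithm, which is what permits the threshold in Step 5.

\begin{lemma}\label{lem:refine}
Condition on the first batch, and assume $|\hat\alpha/\alpha-1|\le1/2$ and $\eta'\le q^*/1000$. Put $\rho=3\eta/q^*$. With probability at least $1-\delta/4$, there is $\sigma\in\{\pm1\}$ for which the following hold.

(a) For all $k$, $|\hat\mu_k-\sigma\mu_k|\le6\rho|\mu_k|+\xi$.

(b) We have $4p^2\ge q^*$ and $4p\,(1\wedge\sqrt{\alpha S_3})\ge q^*$. If $20\eta'\le p\|\mu\|_\infty$, then $|m|\ge\|\mu\|_\infty/2$.

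(c) If $|\mu_k|>6\xi$, then $|w_k|\ge|\mu_k|/2$. Moreover, with $r=\|\hat\mu-\sigma\mu\|_\infty$, we have $\hat\sigma=\sigma$ whenever $w\ne0$ and
\begin{equation}\label{eq:signcond}
\frac{3r}{\gamma B}+\frac{\eta}{\|w\|}+\frac{5\eta\sqrt n}{\gamma B\,(1\wedge\|w\|)}<\frac12 .
\end{equation}
\end{lemma}

\paragraph{Relation with prior work.}
Let $a,b<1$ and $\epsilon<a\wedge(b/3)$. The bound for TE in \cite[Theorem 2]{BC17} and our rate are then, respectively, of order
\[
\frac1{\alpha^2}\Big(\frac{L+\ln n}{a^4\epsilon^2}+\frac{n(L+\ln n)}{a^2b^2}\Big)
\qquad\text{and}\qquad
\frac1{\alpha^2}\Big(\frac{L+a^2\ln n}{a^4\epsilon^2}+\frac{nL}{a^2b^2}\Big).
\]
When many workers are informative, the gain is polynomial. If $S_3\asymp S_1$ and $B\ge\epsilon\sqrt n$, then
\[
T_\theta\asymp\frac{\ell}{\alpha\epsilon^2}\Big(1+\frac1{\alpha\|\theta\|^2}\Big).
\]
The first factor is the rate with known ground truth, so the second is the price of not knowing it. This price is bounded exactly when $\alpha\|\theta\|^2\gtrsim1$. For reliabilities bounded away from $\pm1$, the guarantee of \cite[Theorem 2]{ZCZJ14} requires $\alpha\|\theta\|^2\gtrsim\ln(nt/\delta)$.

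For $\theta=(\frac12,\dots,\frac12)$, $\alpha=1/n$ and fixed $\epsilon\le\frac12$ and $\delta$, CT needs $O(n\ln n)$ tasks. Appendix \ref{app:te} shows that TE itself, and not only its analysis, needs $\Omega(n^2)$. It also shows that Theorem \ref{th:upper}(i) cannot hold for all $\epsilon$, for any algorithm.

\section{Conclusion}\label{sec:conc}

We have determined the minimax sample complexity on the classes of \cite{BC17}, for $n\ge6$ and $\epsilon\le1/256$, as well as the local minimax sample complexity of individual crowds. One streaming algorithm based on second moments attains both. The upper bound $T_{a,b}$ holds for all parameters, but we have not matched it for $1<b<3$, for $b>(n-4)/2$, or for $b\ge3$ with $\epsilon^2>\kappa$. The local rate is also open when $\epsilon>\|\theta\|/\sqrt n$ and when some workers are nearly perfect.

\appendix

\section{Proof of Theorem \ref{th:lower}}

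\paragraph{Proof of Lemma \ref{lem:kl}.}
(a) Put $\Delta_{ij}=\theta_i'\theta_j'-\theta_i\theta_j$ and $s_i=\theta_i^2+\theta_i'^2\le2$. Condition on the set $W$ of workers who answer, whose law does not depend on $\theta$. With respect to the uniform law on $\{\pm1\}^W$, the answers have density
\[
f_\theta(x)=\frac12\prod_{i\in W}(1+\theta_ix_i)+\frac12\prod_{i\in W}(1-\theta_ix_i)=\sum_{I\subset W,\ |I|\text{ even}}\theta^Ix^I,
\]
where $x^I=\prod_{i\in I}x_i$. By the AM--GM inequality,
\[
f_\theta\ge\prod_{i\in W}(1-\theta_i^2)^{1/2}\ge\exp\Big(-C_\phi\sum_{i\in W}s_i\Big).
\]
For $|I|=2k\ge2$, split $I$ into $k$ pairs and change one pair at a time. The Cauchy--Schwarz inequality and $k\le2^{|I|-2}$ give
\[
(\theta'^I-\theta^I)^2\le\sum_{\{i,j\}\subset I}\Delta_{ij}^2\prod_{l\in I\setminus\{i,j\}}(2s_l).
\]
By Parseval's identity, the mean of $(f_{\theta'}-f_\theta)^2$ is therefore at most $\sum_{\{i,j\}\subset W}\Delta_{ij}^2\prod_{l\in W}(1+2s_l)$. Bounding each conditional divergence by the $\chi^2$ divergence, we obtain, for some $C'$ depending on $\phi$,
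\begin{align*}
D(P_{\theta'}\|P_\theta)&\le\sum_{i<j}\Delta_{ij}^2\,\EE\Big[{\bf 1}\{i,j\in W\}\,e^{C'\sum_{l\in W}s_l}\Big]\\
&\le\alpha^2e^{4C'}\prod_l\big(1+\alpha(e^{C's_l}-1)\big)\sum_{i<j}\Delta_{ij}^2 .
\end{align*}
Since $s_l\le2$, the product is at most $e^{C_\phi\alpha s}$.

(b) Revealing $G$ can only increase the divergence, and it makes the workers independent. The $\chi^2$ bound for Bernoulli laws then gives
\begin{equation}\label{eq:reveal}
D(P_{\theta'}\|P_\theta)\le\alpha\|\theta'-\theta\|^2/(1-\phi^2).
\end{equation}
This suffices if $\alpha s\ge1$. Let $\alpha s<1$. At most $s/\phi^2$ workers have $|\theta_i|>\phi$, and we condition on which of them answer. At least one answers with probability at most $\alpha s/\phi^2$, and then the conditional divergence still obeys \eqref{eq:reveal}. If none answers, apply (a) to the other workers and use $\sum_{i<j}\Delta_{ij}^2\le2s\|\theta'-\theta\|^2$. \ep

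\paragraph{Proof of Lemma \ref{lem:test}.}
This is the usual Fano-type argument. Take an estimator that succeeds with $t$ tasks. The events $E_k=\{\|\hat\theta-\theta^k\|_\infty<\epsilon\}$ are disjoint. Hence some $k\ge1$ has $\PP_{\theta^0}(E_k)\le\delta/J$, while $\PP_{\theta^k}(E_k)\ge3/4$. By data processing,
\[
tD(P_{\theta^k}\|P_{\theta^0})\ge\tfrac34\ln(J/\delta)-\ln2\ge\tfrac14\ln(J/\delta).
\]
\ep

\paragraph{Proof of Theorem \ref{th:lower}(i).}
Call $\vartheta$ \emph{admissible} if $\|\vartheta-\theta\|\le64\epsilon$, $|\vartheta_i|\ge\frac23|\theta_i|$ for all $i$, and $|B(\vartheta)|\ge\frac23B$. Such a vector lies in $[-1,1]^n$, and $\|\vartheta\|^2+\|\theta\|^2\le5S_1$. The alternative $\theta'=\sign(B(\vartheta))\vartheta$ belongs to $\cV_\theta$ and has law $P_\vartheta$. If $B(\vartheta)<0$, it is automatically separated from $\theta$, since $\|\theta'-\theta\|_\infty\ge2\|\theta\|_\infty-64\epsilon\ge2\epsilon$. By Lemma \ref{lem:kl}(b),
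\begin{equation}\label{eq:local}
D(P_{\theta'}\|P_\theta)\le C_\phi\frac{\alpha^2S_1}{1+\alpha S_1}\|\vartheta-\theta\|^2 .
\end{equation}
We use the following observation twice. For $x\in\R$ and $d>0$, some $h\in\{d,5d\}$ has $|x-h|\ge\frac23|x|$, because $d$ and $5d$ cannot both lie in $(x/3,5x/3)$.

\underline{First term.} For each $k$, choose $h_k\in\{2\epsilon,10\epsilon\}$ such that $\vartheta^k=\theta+h_k\,\sign(\theta_k)e_k$ has $|B(\vartheta^k)|\ge\frac23B$. These vectors are admissible. The vectors of absolute values of $\theta,\vartheta^1,\dots,\vartheta^n$ are pairwise at least $2\epsilon$ apart. Lemma \ref{lem:test} with $J=n$ and \eqref{eq:local} give the first term of \eqref{eq:Ttheta}.

\underline{Third term.} If $B\ge\epsilon\sqrt n$, it is at most the first term. Otherwise let $\vartheta_i=\theta_i-h_i$, with $h_i\in\{2B/n,10B/n\}$ chosen so that $|\vartheta_i|\ge\frac23|\theta_i|$. Then $B(\vartheta)\le-B$ and $\|\vartheta-\theta\|\le10B/\sqrt n\le10\epsilon$. So $\vartheta$ is admissible, and Lemma \ref{lem:test} with $J=1$ and \eqref{eq:local} give the third term.

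\underline{Second term.} If $S_3\ge S_1/2$, it is at most four times the sum of the other two. Otherwise, label the workers so that $|\theta_1|=\|\theta\|_\infty$. Then $S_1\le4\theta_1^2\le4$. For $|h|\le1/4$, set $\vartheta_1=(1+h)\theta_1$ and $\vartheta_i=\theta_i/(1+h)$ for $i>1$. We have
\[
|\vartheta_i|\ge\tfrac34|\theta_i|,\qquad \|\vartheta-\theta\|\le3|h\theta_1|,\qquad B(\vartheta)=\frac{B+\theta_1h(2+h)}{1+h}.
\]
If $B\le16\epsilon$, take $h=-B/\theta_1$, which gives $|h|\le1/4$ and $B(\vartheta)=-B$. If $B>16\epsilon$, take $h=2\epsilon/|\theta_1|\le1/32$, which gives $|\vartheta_1-\theta_1|=2\epsilon$ and $B(\vartheta)\ge\frac{32}{33}B-4\epsilon\ge\frac23B$. In both cases $\vartheta$ is admissible, the alternative is $2\epsilon$-separated from $\theta$, and $|h\theta_1|\le16(\epsilon\wedge B)$.

The products $\theta_1\theta_i$ are unchanged, and $\sum_{1<i<j}\theta_i^2\theta_j^2\le S_2S_3$. Lemma \ref{lem:kl}(a) yields
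\[
D(P_\vartheta\|P_\theta)\le C_\phi\alpha^2h^2S_2S_3\le C'_\phi\,\alpha^2S_2S_3(\epsilon\wedge B)^2/S_1 .
\]
As $1+\alpha S_1\le5$, Lemma \ref{lem:test} gives the second term. \ep

\paragraph{Proof of Theorem \ref{th:lower}(ii).}
Write $t^*=t^*(\Theta_{a,b})$, $\beta=b^2/n$, $x=a\vee\epsilon$ and $y=b/(n-4)\le1/2$. Then $(n-4)y^2\le3\beta$. Also $\beta\le9\kappa$ if $b\ge3$.

\underline{First term.} Take $\theta=(a,-a,a,-a,y,\dots,y)$ and the alternatives $\theta+2\epsilon e_k$ for $k>4$. All lie in $\Theta_{a,b}$. Lemma \ref{lem:kl}(b) with $\phi=1/2$ and Lemma \ref{lem:test} give
\begin{equation}\label{eq:single}
t^*\gtrsim\frac{\ell}{\alpha\epsilon^2}+\frac{\ell}{\alpha^2(x^2+\beta)\epsilon^2}.
\end{equation}

\underline{Fourth term.} Following \cite{BC17}, take $\theta=(x,-x,x,-x,y,\dots,y)$ and $\theta'=(-x,x,-x,x,y,\dots,y)$. Applying Lemma \ref{lem:kl}(b) to $\theta$ and $-\theta'$, we get $t^*\gtrsim L/(\alpha^2(x^2+\beta)\beta)$. The fourth term of \eqref{eq:Tab} is $L/(\alpha^2x^2\beta)$. It follows from this bound if $\beta\le x^2$, and from \eqref{eq:single} if $\beta>x^2$.

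\underline{Third term.} If $a>1/4$, then $\kappa\gtrsim1$ and $\kappa\gtrsim x^2+\beta$, so this term is dominated by \eqref{eq:single} and the fourth term. Let $a\le1/4$. Define
\[
\theta=\begin{cases}
(\frac34,\frac{3a}2,\frac{3a}2,0,\frac{3y}2,\dots,\frac{3y}2)&\text{if }b\ge3,\\[2pt]
(\frac34,\frac34,5a^2,-5a^2,0,\dots,0)&\text{if }\epsilon\le b\le1,\\[2pt]
(\frac34,\frac{3b}2-\frac34,5a^2,-5a^2,0,\dots,0)&\text{if }b<\epsilon.
\end{cases}
\]
In each case $A\ge3a/2$ and $B\ge3b/2$, so $\cV_\theta\subset\Theta_{a,b}$. Moreover $S_2S_3/S_1\lesssim\kappa^2$ and $\epsilon\wedge B\le\frac32(\epsilon\wedge b)$. Part (i) with $\phi=3/4$ gives the third term.

\underline{Second term.} If $\epsilon^2\le\kappa$ and $\beta\le9\kappa$, it follows from \eqref{eq:single}. In the remaining cases $b\le1$ and $\kappa=a^2$. If $\epsilon\le a$, then $a^2<\beta\le1/n$. Hence $\ell\le L/a^2$, and the third term dominates. If $\epsilon>a$, the second term is $(L+\ln n)/(\alpha^2a^4)$. The third term covers the part in $L$, so it remains to prove $t^*\gtrsim\ln n/(\alpha^2a^4)$.

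The vectors $(\frac34,\frac34,0,\dots,0)$ and $(\frac9{10},\frac58,0,\dots,0)$ induce the same law $P$, since their first two entries have the same product. Adding $2a^2e_k$ to either one, for $k\ge3$, gives an element of $\Theta_{a,b}$. Fix one of the two base vectors. The law of its $k$th perturbation has density
\[
f_k=1+2a^2X_k\,\EE[G\mid X_1,X_2]
\]
with respect to $P$. The conditional expectation vanishes when $X_1=X_2=0$. Therefore $\EE_Pf_k^2\le1+8\alpha^2a^4$, and $\EE_Pf_kf_l=1$ for $k\ne l$. Let $Q$ be the law of $t^*$ tasks when $k$ is drawn once, uniformly from $\{3,\dots,n\}$. Then
\[
\chi^2(Q,P^{\otimes t^*})\le\frac{e^{8t^*\alpha^2a^4}-1}{n-2}.
\]
A successful estimate of $\theta_1$ tells the two base vectors apart, so the two mixtures are at total variation distance at least $1-2\delta\ge1/2$. One of them is thus at distance at least $1/4$ from $P^{\otimes t^*}$, and its $\chi^2$ divergence is at least $1/4$. Hence $8t^*\alpha^2a^4\ge\ln(1+(n-2)/4)\gtrsim\ln n$. \ep

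\section{Proof of Theorem \ref{th:upper}}

CT depends on each task only through $XX^\top$, so we may assume $G=1$ on every task. The coordinates of $X$ are then independent. If $|\hat\alpha/\alpha-1|\le1/2$, then $\alpha/3\le\gamma^2\le\alpha$. In that case, on later batches, $Z_k$ has conditional mean $\mu_k\in[-1,1]$ and conditional variance at most $1$.

\paragraph{A concentration inequality.}
We need the matrix Bernstein inequality with uncentered moments.

\begin{fact}\label{fact:bern}
Let $\bar H$ be the average of $\tau$ independent copies of a bounded symmetric $d\times d$ random matrix $H$. If $\|\EE H^k\|\le k!\,vR^{k-2}$ for all $k\ge2$, then for $x>0$,
\[
\PP\big(\lambda_{\max}(\bar H-\EE H)\ge x\big)\le d\exp\Big(-\tau\min\Big(\frac{x^2}{8v},\frac{x}{4R}\Big)\Big).
\]
\end{fact}
\bp For $0<z\le1/(2R)$, we have $\ln\EE e^{zH}\preceq\EE e^{zH}-{\rm Id}\preceq z\EE H+2vz^2{\rm Id}$. For a fixed symmetric $Y_0$ and a random symmetric $Y$, \cite[Corollary 3.3]{Tropp} states that $\EE\,{\rm tr}\,e^{Y_0+Y}\le{\rm tr}\,e^{Y_0+\ln\EE e^Y}$. Applying it $\tau$ times gives $\EE\,{\rm tr}\,e^{z\tau(\bar H-\EE H)}\le de^{2\tau vz^2}$. Use Markov's inequality with $z=\min(x/(4v),1/(2R))$. \ep

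\begin{lemma}\label{lem:op}
Fix a nonempty proper subset $I$ of the workers. If $t\ge CT_0$, then with probability at least $1-\delta/6$,
\[
\|M_{I,I^c}-\alpha^2\theta_I\theta_{I^c}^\top\|\le\alpha^2\sqrt{S_2S_3}/24 .
\]
\end{lemma}
\bp \underline{Case $S_1\le4$.} Let $u$ be a unit vector and $\omega=\sum_iu_i^2U_i\le1$. Given $U$, the variable $\ip uX$ has mean at most $2\sqrt\omega$ in absolute value. By Hoeffding's lemma it is sub-Gaussian with variance proxy $\omega$. Hence, for $k\ge2$,
\[
\EE|\ip uX|^k\le(Ck)^{k/2}\,\EE\omega^{k/2}\le\alpha(Ck)^{k/2}.
\]
For unit vectors $u,u'$ supported on $I,I^c$, the scalar $H=\ip uX\ip{u'}X$ thus satisfies Fact \ref{fact:bern} with $v\asymp\alpha^2$ and $R\asymp1$. The norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two spheres. These nets can be chosen with at most $9^n$ pairs. Taking $x=\alpha^2\sqrt{S_2S_3}/48\le\alpha^2$, the failure probability is at most $9^n\exp(-c\tau\alpha^2S_2S_3)\le\delta/6$.

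\underline{Case $S_1>4$.} Here $S_2\ge S_3\ge S_1-2\ge S_1/2$. Let $Y,Y'\in\R^n$ be the restrictions of $X$ to $I,I^c$, padded with zeros, and let $H=YY'^\top+Y'Y^\top$. The norm to be bounded is $\lambda_{\max}(\bar H-\EE H)$. With $N=\sum_iU_i$ we have $\|H\|\le N$, so
\[
\pm H^k\preceq N^{k-2}H^2=N^{k-2}\Big(\sum_{l\in I^c}U_l\,YY^\top+\sum_{l\in I}U_l\,Y'Y'^\top\Big).
\]
Fix $l\in I^c$. On $I\times I$, the matrix $\EE[N^{k-2}U_lYY^\top]$ has diagonal entries $\alpha^2\nu_2$ and off-diagonal entries $\alpha^3\nu_3\theta_i\theta_j$. Here $\nu_h$ is the mean of $N^{k-2}$ given that $h$ specified workers answer, so $\nu_2,\nu_3\le\EE(3+N)^{k-2}$. The second sum is treated in the same way and occupies the block $I^c\times I^c$. Therefore
\[
\|\EE H^k\|\le n\alpha^2(1+\alpha S_1)\,\EE(3+N)^{k-2}.
\]
For $R=3+2n\alpha$ we have $\EE e^{(3+N)/R}\le e$, whence $\EE(3+N)^{k-2}\le2\,k!\,R^{k-2}$. Apply Fact \ref{fact:bern} with $v=2n\alpha^2(1+\alpha S_1)$ and $x=\alpha^2S_1/48$. Since $S_1\le n$, we have $x/R\gtrsim x^2/v$. The failure probability is thus at most
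\[
n\exp\Big(-\frac{c\,\tau\alpha^2S_1^2}{n(1+\alpha S_1)}\Big)\le\delta/6 .
\]
\ep

\paragraph{Proof of Lemma \ref{lem:cand}.}
We begin with a remark. Suppose that $x_1,\dots,x_n\le v$, where $v>0$, and that $d=(\sum_ix_i-2v)/3>0$. Then $\{1,\dots,n\}$ splits into three intervals, each with sum at least $d$. Indeed, close each of the first two intervals as soon as its sum reaches $d$. Each then has sum at most $d+v$, which leaves at least $d$ for the third.

(a) The three best workers form a panel of quality $\gamma^2A^2\ge\alpha a^2/3$. If $b>2$, the remark with $x_i=\theta_i$ and $v=1$ gives a uniform panel whose strengths are all at least $\gamma(b-2)/(3\sqrt n)$. Its quality is at least $1\wedge\frac{\alpha(b-2)^2}{27n}$. Take the better of the two panels.

(b) We claim that some partition into intervals has $\|\theta_{I_g}\|^2\ge S_2/6$ for two values of $g$, and $\|\theta_{I_g}\|^2\ge S_3/6$ for the third. If $\theta_{(2)}^2\le S_2/6$, apply the remark to the numbers $\theta_i^2$, with the largest replaced by $0$. Otherwise, the two best workers cut the others into three gaps, one of which carries squared norm at least $S_3/3$. Use this gap as one interval. Split the remaining workers into two intervals, each containing one of the two best workers. This proves the claim.

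This partition depends only on $\theta$. Outside an event of probability $\delta/2$, Lemma \ref{lem:op} holds for its three intervals. For each such interval $I$, the error in that lemma is at most $\frac14\|\theta_I\|\|\theta_{I^c}\|\alpha^2$. The top left singular vector $u$ then satisfies
\[
\tfrac34\|\theta_I\|\|\theta_{I^c}\|\le\alpha^{-2}\|u^\top M_{I,I^c}\|\le\big(|\ip u{\theta_I}|+\tfrac14\|\theta_I\|\big)\|\theta_{I^c}\| .
\]
So the spectral panel has $|\lambda_g|\ge\gamma\|\theta_{I_g}\|/2$ for each $g$, which gives the bound on $q^*$. \ep

\paragraph{Error of a triangulation.}

\begin{lemma}\label{lem:tri}
Assume that $|\hat R_{gh}-\lambda_g\lambda_h|\le\zeta(1\vee|\lambda_g|)(1\vee|\lambda_h|)$ for all $g\ne h$, with $0<\zeta\le1/2$. Write $q=q(\lambda)$.

(a) We have $q(\hat\lambda)\le2(q+\zeta)$.

(b) If $\zeta\le q/10$, then, with $\sigma=\sign(\lambda_1)$, each $\sigma\hat\lambda_g/\lambda_g$ lies between $(1+2\zeta/q)^{-1}$ and $1+2\zeta/q$.
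\end{lemma}
\bp (a) We may assume $\hat\lambda\ne0$. Then $|\hat\lambda_g\hat\lambda_h|=|\hat R_{gh}|$ for all pairs, so by symmetry we may take $|\lambda_1|\ge|\lambda_2|\ge|\lambda_3|$. If $|\lambda_3|\ge1$, then $q=1\ge q(\hat\lambda)$. If $|\lambda_2|\le1$, then $q(\hat\lambda)\le|\hat R_{23}|\le q+\zeta$. In the remaining case $q=|\lambda_3|$, $|\hat R_{12}|\ge|\lambda_1\lambda_2|/2$, and $|\hat R_{g3}|\le|\lambda_g|(q+\zeta)$ for $g=1,2$. Hence $q(\hat\lambda)\le|\hat\lambda_3|\le\sqrt2(q+\zeta)$.

(b) Write $\hat R_{gh}=\lambda_g\lambda_h(1+z_{gh})$, so that $|z_{gh}|\le\zeta/q\le1/10$. For distinct $g,h,i$,
\[
\frac{\sigma\hat\lambda_g}{\lambda_g}=\Big(\frac{(1+z_{gh})(1+z_{gi})}{1+z_{hi}}\Big)^{1/2}.
\]
For $0\le z\le1/10$, both $(1+z)^2/(1-z)$ and $(1+z)/(1-z)^2$ are at most $(1+2z)^2$. \ep

\paragraph{Proof of Lemma \ref{lem:refine}.}
\underline{The good event.} The assumption on $\eta'$ implies $\tau\ge K'\ge K$, so each of $K$ blocks has at least $\tau/(2K)$ tasks. Apply Chebyshev's inequality in each block, and Hoeffding's inequality to the number of bad blocks. For any fixed $F$ this gives
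\begin{equation}\label{eq:mom}
|\med_K[F]-\EE F|\le\sqrt{8K\,{\rm var}(F)/\tau}
\end{equation}
with probability at least $1-e^{-K/8}$. If two committees with disjoint supports have strengths $\lambda,\lambda'$, the product of their votes has variance at most $1+\lambda^2+\lambda'^2$. The right side of \eqref{eq:mom} is then at most $\eta(1\vee|\lambda|)(1\vee|\lambda'|)$. The same holds with $K'$ and $\eta'$.

We apply \eqref{eq:mom} to every median in Steps 2--5, conditionally on the earlier batches. In Step 3 we apply it to $Z_k\ip{u_g}Z$ for all three $g$ and all $k$ outside the support of $u_g$, which covers the data-dependent choice of $g$. There are five medians with $K$ blocks and at most $4n^3$ with $K'$ blocks. The total failure probability is at most $9\delta/64\le\delta/4$. Assume from now on that no failure occurs.

\underline{Selection.} By Lemma \ref{lem:tri}(b), the best candidate has estimated quality at least $0.99q^*$. By Lemma \ref{lem:tri}(a), the selected panel has true quality at least $q^*/3$. In Step 3, there is thus a sign $\sigma$ such that each $\sigma\hat\lambda_g/\lambda_g$ is within a factor $1+2\rho$ of $1$, where $\rho\le0.003$.

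It follows that $p^2\ge q(\hat\lambda)\ge q^*/4$. One of the three committees contains neither of the two best workers, so $\min_g|\lambda_g|\le\sqrt{\alpha S_3}$. Hence $q^*/3\le(1+2\rho)\,p\,(1\wedge\sqrt{\alpha S_3})$. This proves the two bounds on $p$.

\underline{Estimation up to sign.} For $g\in\{1,2\}$ we have $(1\vee|\lambda_g|)/|\hat\lambda_g|\le2/p$. Therefore
\begin{equation}\label{eq:first}
|\tilde\mu_k-\sigma\mu_k|\le2\rho|\mu_k|+2\eta'/p,\qquad |m-\sigma\mu_j|\le2\rho|\mu_j|+2\eta/p .
\end{equation}
If $20\eta'\le p\|\mu\|_\infty$, all these errors are at most $\|\mu\|_\infty/6$. Then $|\mu_j|\ge\frac23\|\mu\|_\infty$ and $|m|\ge\frac12\|\mu\|_\infty$, which completes (b).

If $|m|\le p$, then \eqref{eq:first} gives (a). If $|m|>p$, then $2\eta/p\le2\eta|m|/p^2\le3\rho|m|$. So $|m-\sigma\mu_j|\le2\rho|\mu_j|+3\rho|m|$, which implies $|m-\sigma\mu_j|\le6\rho(|m|\wedge|\mu_j|)$. This is (a) for $k=j$. For $k\ne j$,
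\[
|\hat\mu_k-\sigma\mu_k|\le|\mu_k|\,|\sigma\mu_j/m-1|+\eta'/|m|\le6\rho|\mu_k|+\xi .
\]

\underline{Sign estimation.} If $w_k=0$, then (a) gives $|\mu_k|\le5\xi+0.02|\mu_k|$, so $|\mu_k|\le6\xi$. If $w_k\ne0$, then $|w_k-\sigma\mu_k|\le0.02|\mu_k|+|w_k|/4$, so $\sigma\mu_k/w_k\in[1/2,2]$. This proves the first claim of (c). It also gives
\[
\tfrac12\|w\|^2\le\sigma\ip w\mu\le2\|w\|^2,\qquad\Big|\sum_kw_k(w_k^2-\mu_k^2)\Big|\le3r\|w\|^2 .
\]
The variable $F=\sum_k\sum_{l\ne k}w_kZ_kZ_l$ has mean $\gamma B\ip w\mu-\sum_kw_k\mu_k^2$. Expanding it in the independent centered variables $Z_k-\mu_k$, we get
\[
{\rm var}(F)\le\sum_k\big(\gamma Bw_k+\ip w\mu-2w_k\mu_k\big)^2+\sum_{k<l}(w_k+w_l)^2 .
\]
Hence $\sqrt{{\rm var}(F)}\le\gamma B\|w\|+2\sqrt n\|w\|^2+3\sqrt n\|w\|$. By \eqref{eq:mom}, the statistic of Step 5 differs from $\gamma B\ip w\mu$ by at most $\gamma B\|w\|^2$ times the left side of \eqref{eq:signcond}. Since $\sigma\gamma B\ip w\mu\ge\frac12\gamma B\|w\|^2$, condition \eqref{eq:signcond} forces $\hat\sigma=\sigma$. \ep

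\paragraph{Proof of Theorem \ref{th:upper}.}
We write $x\ll y$ when $x/y$ can be made smaller than any given universal constant by increasing the constant $C$ of the theorem. Note that $\eta^2\asymp L/t$ and $\eta'^2\asymp\ell/t$.

Both rates are at least $\ell/(\alpha\epsilon^2)$. By Chernoff's inequality, $|\hat\alpha/\alpha-1|\le\epsilon/8$ with probability at least $1-\delta/4$. We work on this event and on those of Lemmas \ref{lem:cand} and \ref{lem:refine}, whose assumptions are checked below. The total failure probability is at most $\delta$. Since $\sqrt{2/\hat\alpha}\,\mu=(\alpha/\hat\alpha)\theta$,
\begin{equation}\label{eq:final}
\|\hat\theta-\hat\sigma\sigma\theta\|_\infty\le2r/\sqrt\alpha+\epsilon/4 .
\end{equation}

(i) Put $\bar\epsilon=\epsilon\wedge B$. As $\epsilon^2\le S_1/n$ and $\ell\le nL$,
\begin{equation}\label{eq:budget}
T_\theta\ge T_0\ge\frac{(1+\alpha S_1)\ell}{\alpha^2S_2S_3},\qquad
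T_\theta\ge\frac{\ell}{\alpha\bar\epsilon^2}\Big(1+\frac1{\alpha S_1}\Big).
\end{equation}
Lemma \ref{lem:cand}(b) applies and gives
\[
\frac1{(q^*)^2}\lesssim\Big(1+\frac1{\alpha S_2}\Big)\Big(1+\frac1{\alpha S_3}\Big)\lesssim1+\frac{1+\alpha S_1}{\alpha^2S_2S_3}.
\]
By \eqref{eq:budget}, $\eta'\ll q^*$, so Lemma \ref{lem:refine} applies. Since $\|\theta\|_\infty^2\le1\wedge S_1$, we also have $L\|\theta\|_\infty^2/(q^*\bar\epsilon)^2\lesssim T_\theta$. Thus $\rho\|\theta\|_\infty\ll\bar\epsilon$.

We claim that $p\vee|m|\gtrsim1\wedge\sqrt{\alpha S_1}$. Lemmas \ref{lem:cand}(b) and \ref{lem:refine}(b) give $p\gtrsim1\wedge\sqrt{\alpha S_2}$, which suffices if $S_2\ge S_1/2$. Otherwise $\|\theta\|_\infty^2>S_1/2$ and $S_2<1$, so by \eqref{eq:budget},
\[
p^2\|\mu\|_\infty^2\gtrsim\alpha^2S_1S_2\ge\alpha^2S_2S_3\gg\eta'^2 .
\]
Lemma \ref{lem:refine}(b) then gives $|m|\gtrsim\sqrt{\alpha S_1}$, and the claim holds.

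The claim and \eqref{eq:budget} yield $\xi\ll\sqrt\alpha\,\bar\epsilon$. By Lemma \ref{lem:refine}(a), $r\ll\sqrt\alpha\,\bar\epsilon$. Moreover $n\xi^2\ll\alpha S_1$, so Lemma \ref{lem:refine}(c) gives
\[
4\|w\|^2\ge\|\mu\|^2-36n\xi^2\gtrsim\alpha S_1 .
\]
The first term in \eqref{eq:signcond} is $\ll1$ because $r\ll\sqrt\alpha B$. The second and third are $\ll1$ by the first and third terms of $T_\theta$, respectively. So $\hat\sigma=\sigma$, and \eqref{eq:final} gives $\|\hat\theta-\theta\|_\infty<\epsilon$.

(ii) Put $\bar\epsilon=\epsilon\wedge b$. We have
\begin{equation}\label{eq:budget2}
T_{a,b}\gtrsim\Big(\ell+\frac L{\bar\epsilon^2}\Big)\Big(1+\frac1{\alpha^2\kappa^2}\Big),\qquad
T_{a,b}\gtrsim\frac{\ell}{\alpha\bar\epsilon^2}\Big(1+\frac1{\alpha\kappa}\Big).
\end{equation}
These follow term by term from \eqref{eq:Tab} and $\ell\le nL$, except for the term $\ell/(\alpha^2\kappa b^2)$. For that one, the last two terms of \eqref{eq:Tab} sum to at least
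\[
\frac{L}{\alpha^2b^2}\Big(\frac1{\kappa^2}+n\Big)\ge\frac{2\sqrt nL}{\alpha^2\kappa b^2}\ge\frac{\ell}{\alpha^2\kappa b^2}.
\]
Lemma \ref{lem:cand}(a) and \eqref{eq:budget2} give $\eta'\ll q^*$ and $\rho\ll\bar\epsilon$. Lemma \ref{lem:refine} then gives $\xi\le4\eta'/\sqrt{q^*}\ll\sqrt\alpha\,\bar\epsilon$ and $r\ll\sqrt\alpha\,\bar\epsilon$. The right side of \eqref{eq:final} is therefore less than $\epsilon/2$.

If $\|\theta\|_\infty\le\epsilon/4$, the error is less than $\epsilon$ whatever $\hat\sigma$ is. Otherwise $\|\mu\|_\infty\gtrsim\sqrt\alpha(a\vee\epsilon)\gg\xi$, so $\|w\|\gtrsim\sqrt\alpha(a\vee\epsilon)$ by Lemma \ref{lem:refine}(c). The first term in \eqref{eq:signcond} is $\ll1$ because $r\ll\sqrt\alpha\,b$. The second and third are $\ll1$ by the first and fourth terms of $T_{a,b}$, respectively. So $\hat\sigma=\sigma$, and \eqref{eq:final} concludes the proof. \ep

\section{Upper bounds: relation with prior work}\label{app:te}

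\paragraph{TE is not locally optimal.}
Let $\theta=(\frac12,\dots,\frac12)$, $\alpha=1/n$ and $t\le n^2/12$, and let TE break ties between pairs in a fixed order. TE then compares all workers but two with the same pair $(i,j)$. It outputs $0$ for a worker who shares no task with $i$, and it outputs $0$ for all of them if $i$ and $j$ share no task. An error below $1/2$ thus requires some worker to share a task with every other worker.

By Chernoff's inequality, a given worker answers at least $n/2$ tasks with probability at most $2^{-n/2}$. If she answers fewer, each other worker meets her independently with probability at most $1/2$. So TE has error below $1/2$ with probability at most $n(2^{-n/2}+2^{1-n})$. In contrast, $T_\theta\asymp n\ell/\epsilon^2$.

\paragraph{A restriction on $\epsilon$ is needed in Theorem \ref{th:upper}(i).}
Fix $\epsilon=1/256$ and $\delta=1/4$, and take $b=1$ and $a^2=1/n$. Every $\theta\in\Theta_{a,b}$ has $S_1\ge1/n$ and $S_2S_3\ge1/n^2$, and also $S_3\ge S_1/2$ if $S_1>4$. Hence $T_\theta\lesssim n^2/\alpha^2$ on the whole class. Theorem \ref{th:lower}(ii) gives $t^*(\Theta_{a,b})\gtrsim n^2\ln n/\alpha^2$. No estimator can therefore succeed with $O(T_\theta)$ tasks for all $\theta$ and all $\epsilon$.

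\end{document}
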